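# A Short Proof of the Denoising Bound for the Latent Schatten Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Tomioka and Suzuki that bounds the error of tensor decomposition with the latent Schatten norm. Each component receives half of the error of the other components as additional noise. The squared loss then splits exactly into one term per mode, and an elementary matrix inequality bounds each term. No cone condition, restricted strong convexity lemma, or duality between tensor norms is needed. The proof also weakens the condition on the regularization constant, lowers the constant from 512 to 16, and applies to approximate solutions.

## 1. Introduction

Multi-way data, such as brain recordings or collections of images, are often modelled as a low-rank tensor plus noise (Kolda & Bader, 2009). Convex methods estimate the tensor by penalizing the Schatten 1-norms of its unfoldings. The *latent approach* of Tomioka, Hayashi & Kashima (2011) fits a sum of $K$ tensors and penalizes the $k$th summand in mode $k$ only.

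The main theorem of Tomioka & Suzuki (2013, Theorem 2) explains why this works. Under an incoherence assumption, the squared errors of the components add up to at most $c\lambda^2$ times the sum of their ranks. Here $\lambda$ is the regularization constant and $c$ is universal. Their bounds for the whole tensor, for Gaussian noise, and in terms of the minimum mode rank all follow from this theorem.

Their proof follows Negahban et al. (2009) and Agarwal et al. (2012) and rests on two lemmas. The first confines the error to a cone of nearly low-rank tuples. The second, a form of restricted strong convexity, recovers the errors of the components from the error of their sum. Zheng & Tomioka (2015) later extended the bound to the subspace norm, and Gu & Banerjee (2016) analyzed general superposition models through their error cones. We are not aware of an earlier simplification of the original proof.

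In this paper, we replace both lemmas by an identity for the squared loss. The identity reduces the theorem to a subgradient inequality for a single matrix. That inequality is known up to its constant (Koltchinskii et al., 2011), and we prove it in a few lines.

Section 2 fixes the notation and proves the matrix inequality. Section 3 proves the theorem, derives its consequences, and compares the argument with earlier ones. Section 4 concludes. The simplified proof consists of Lemma 1 and the proof of Theorem 1.

## 2. Schatten norms for matrices and tensors

We work with tensors in $\mathbb R^{n_1\times\cdots\times n_K}$, where $K\ge2$, and put $N=\prod_k n_k$. The mode-$k$ unfolding $\mathcal X_{(k)}$ is the $n_k\times N/n_k$ matrix whose columns are the mode-$k$ fibers of $\mathcal X$. Unfolding only rearranges entries, so it preserves the inner product $\langle\cdot,\cdot\rangle$ and the Frobenius norm $\|\cdot\|_F$.

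For a matrix, $\|\cdot\|_{S_1}$ is the sum of the singular values and $\|\cdot\|_{S_\infty}$ is the largest one. The singular value decomposition of $B$ gives $\langle G,B\rangle\le\|G\|_{S_\infty}\|B\|_{S_1}$.

### 2.1. The latent Schatten norm

We write $\mathbf W=(\mathcal W^{(1)},\dots,\mathcal W^{(K)})$ for a tuple of tensors and $\mathcal W=\sum_k\mathcal W^{(k)}$ for its sum. The latent Schatten 1-norm of $\mathcal W$ is the least value of $\sum_k\|\mathcal W^{(k)}_{(k)}\|_{S_1}$ over all tuples with that sum. A tuple attaining this value is an *optimal decomposition* of $\mathcal W$.

### 2.2. A matrix inequality

**Lemma 1.** *Let $A,Z,D$ be matrices of the same size, with $\operatorname{rank}A=r$ and $\|Z\|_{S_\infty}\le\lambda$. Then*

$$
\langle Z,D\rangle+\lambda\|A\|_{S_1}-\lambda\|A+D\|_{S_1}\le\tfrac14\|D\|_F^2+4\lambda^2r .
$$

*Proof.* Use bases of singular vectors of $A$, so that the upper left $r\times r$ block of $A$ is positive diagonal and its other blocks vanish. In the same block form, write

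$$
Z=\begin{pmatrix}Z_{11}&Z_{12}\\ Z_{21}&Z_{22}\end{pmatrix},
\qquad
G=\begin{pmatrix}\lambda I_r&0\\ 0&Z_{22}\end{pmatrix}.
$$

Since $\|G\|_{S_\infty}\le\lambda$, we have $\lambda\|A+D\|_{S_1}\ge\langle G,A+D\rangle=\lambda\|A\|_{S_1}+\langle G,D\rangle$. The left side of the claim is therefore at most

$$
\langle Z-G,D\rangle\le\tfrac14\|D\|_F^2+\|Z-G\|_F^2 .
$$

Finally, $\|Z_{11}-\lambda I_r\|_F^2\le2\lambda^2r+2\|Z_{11}\|_F^2$, and every row and column of $Z$ has length at most $\lambda$. Hence

$$
\|Z-G\|_F^2\le2\lambda^2r+\bigl(\|Z_{11}\|_F^2+\|Z_{12}\|_F^2\bigr)+\bigl(\|Z_{11}\|_F^2+\|Z_{21}\|_F^2\bigr)\le4\lambda^2r.\qquad\square
$$

The matrix $G$ is a subgradient of $\lambda\|\cdot\|_{S_1}$ at $A$ (Watson, 1992). The device of copying the block $Z_{22}$ of the noise into a subgradient is used by Chandrasekaran et al. (2012) to bound Gaussian widths.

## 3. Main theoretical results

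We first prove the deterministic bound and then specialize it to Gaussian noise. After that we compare the proof with earlier ones and discuss the definition of the estimator.

### 3.1. Deterministic bound

Fix $\alpha\ge0$. Call a tuple $\mathbf W$ *admissible* if it satisfies the incoherence condition

$$
\|\mathcal W^{(l)}_{(k)}\|_{S_\infty}\le\alpha\qquad\text{for all }k\ne l .
$$

We observe $\mathcal Y=\sum_k\mathcal W^{*(k)}+\mathcal E$, where the unknown tuple $\mathbf W^*$ is admissible. Put

$$
\bar r_k=\operatorname{rank}\mathcal W^{*(k)}_{(k)},\qquad R=\sum_k\bar r_k,\qquad \varepsilon=\max_k\|\mathcal E_{(k)}\|_{S_\infty}.
$$

The latent approach solves

$$
\min_{\mathbf W\text{ admissible}}J(\mathbf W),\qquad
J(\mathbf W)=\tfrac12\|\mathcal Y-\mathcal W\|_F^2+\lambda\sum_k\|\mathcal W^{(k)}_{(k)}\|_{S_1}.
\tag{1}
$$

Tomioka and Suzuki assume $\lambda\ge2\varepsilon+\alpha(K-1)$. We need slightly less.

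**Theorem 1.** *Assume $\lambda\ge\varepsilon+\alpha(K-1)$. Let $\hat{\mathbf W}$ be any admissible tuple, and let $\delta=J(\hat{\mathbf W})-J(\mathbf W^*)$. Then*

$$
\sum_k\|\hat{\mathcal W}^{(k)}-\mathcal W^{*(k)}\|_F^2\le16\lambda^2R+4\delta .
$$

*In particular, every solution of (1) has $\delta\le0$ and so satisfies*

$$
\sum_k\|\hat{\mathcal W}^{(k)}-\mathcal W^{*(k)}\|_F^2\le16\lambda^2\sum_k\bar r_k .
$$

*Proof.* Let $\Delta^{(k)}=\hat{\mathcal W}^{(k)}-\mathcal W^{*(k)}$ and $\Delta=\sum_k\Delta^{(k)}$, and define

$$
\mathcal Z^{(k)}=\mathcal E-\tfrac12\sum_{l\ne k}\Delta^{(l)} .
$$

Both tuples are admissible, so $\|\mathcal Z^{(k)}_{(k)}\|_{S_\infty}\le\varepsilon+\frac12(K-1)\cdot2\alpha\le\lambda$.

Write $p_k=\lambda\|\mathcal W^{*(k)}_{(k)}\|_{S_1}-\lambda\|\hat{\mathcal W}^{(k)}_{(k)}\|_{S_1}$. Expanding the squares gives

$$
\delta=\tfrac12\|\Delta\|_F^2-\sum_k\Bigl(\langle\mathcal E,\Delta^{(k)}\rangle+p_k\Bigr)
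=\tfrac12\sum_k\|\Delta^{(k)}\|_F^2-\sum_k\Bigl(\langle\mathcal Z^{(k)},\Delta^{(k)}\rangle+p_k\Bigr).
\tag{2}
$$

Apply Lemma 1 to the mode-$k$ unfoldings of $\mathcal W^{*(k)}$, $\mathcal Z^{(k)}$ and $\Delta^{(k)}$. It bounds the $k$th term of the last sum by $\frac14\|\Delta^{(k)}\|_F^2+4\lambda^2\bar r_k$. Thus $\delta\ge\frac14\sum_k\|\Delta^{(k)}\|_F^2-4\lambda^2R$. $\square$

The error of the whole tensor obeys the same bound.

**Corollary 1.** *In the setting of Theorem 1, $\|\hat{\mathcal W}-\mathcal W^*\|_F^2\le16\lambda^2R+4\delta$.*

*Proof.* Apply Lemma 1 with $Z=\mathcal E_{(k)}$ to the middle expression in (2), and then use Theorem 1:

$$
\tfrac12\|\Delta\|_F^2\le\delta+\tfrac14\sum_k\|\Delta^{(k)}\|_F^2+4\lambda^2R\le2\delta+8\lambda^2R.\qquad\square
$$

The corollary holds for every admissible decomposition of $\mathcal W^*$. Suppose the decomposition that places all of $\mathcal W^*$ in its mode of smallest rank is admissible. Then every solution of (1) satisfies

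$$
\|\hat{\mathcal W}-\mathcal W^*\|_F^2\le16\lambda^2\min_k\operatorname{rank}\mathcal W^*_{(k)} .
$$

The corresponding bounds in the arXiv version of Tomioka & Suzuki (2013) carry an extra factor $K$. We claim no priority for removing it, since to our recollection their conference version also states a bound without it.

### 3.2. Gaussian noise

As in the original paper, a standard tail bound turns the deterministic result into a probabilistic one (their Theorem 3).

**Theorem 2.** *Let the entries of $\mathcal E$ be independent $\mathcal N(0,\sigma^2)$ variables, and let $n_1\ge\dots\ge n_K$. Fix $c_0\ge2$ and set*

$$
\lambda=c_0\sigma\bigl(\sqrt{N/n_K}+\sqrt{n_1}+\sqrt{\log K}\bigr)+\alpha(K-1).
$$

*With probability at least $1-\exp\bigl(-(c_0-1)^2N/(2n_K)\bigr)$, every solution of (1) satisfies*

$$
\frac1N\sum_k\|\hat{\mathcal W}^{(k)}-\mathcal W^{*(k)}\|_F^2\le16c_0^2F\sigma^2\,\frac{\sum_k\bar r_k}{n_K},
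$$

*where*

$$
F=\Bigl(1+\sqrt{\tfrac{n_1n_K}{N}}+\bigl(\sqrt{\log K}+\tfrac{\alpha(K-1)}{c_0\sigma}\bigr)\sqrt{\tfrac{n_K}{N}}\Bigr)^2 .
$$

*On the same event, this bound also holds for $\|\hat{\mathcal W}-\mathcal W^*\|_F^2/N$.*

*Proof.* See Appendix A. $\square$

### 3.3. Comparison with earlier proofs

The proof of Tomioka and Suzuki passes through the quantity $S=\sum_k\|\Delta^{(k)}_{(k)}\|_{S_1}$ in four steps.

1. It bounds $\|\Delta\|_F^2$ by a multiple of $S$.
2. It bounds $\sum_k\|\Delta^{(k)}\|_F^2$ in terms of $\|\Delta\|_F^2$ and $S$ (their Lemma 4).
3. It splits each error into a low-rank part and a remainder, and uses optimality a second time to obtain a cone condition (their Lemma 3).
4. It converts $S$ back to Frobenius norms, which gives $c=512$.

The two lemmas are stated there without proof, so a complete version of that argument must also supply them. The proof above never estimates $S$ and never splits an error. It uses optimality once, to say that $\delta\le0$. It retains the idea of Agarwal et al. (2012) that a dual-norm constraint controls the interaction between components.

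For a single matrix, proofs without a cone condition are known. Koltchinskii et al. (2011, proof of Theorem 1) use a subgradient estimate that amounts to Lemma 1 with another constant. Oymak & Hassibi (2013, Lemma 4.2) bound the error by the distance from the noise to the subdifferential.

One could apply these results to one component while freezing the others. The noise would then be $\mathcal E-\sum_{l\ne k}\Delta^{(l)}$, which calls for $\lambda\ge\varepsilon+2\alpha(K-1)$. The hypothesis of Tomioka and Suzuki does not imply this when $\varepsilon<\alpha(K-1)$. Identity (2) instead shares each cross term equally between its two components, and so reaches their whole range of $\lambda$. This reduction is the contribution of the present proof.

### 3.4. Discussion on the definition of the estimator

Tomioka and Suzuki write their problem in the single variable $\mathcal W$ and impose the constraints on its optimal decomposition. Read literally, this restricts (1) to tuples that are both admissible and optimal decompositions of their sums. We call this the *restricted problem*.

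Their proof starts from the inequality $\delta\le0$. Theorem 1 therefore covers, under either reading, every case that their argument covers. For the restricted problem, however, that inequality needs justification when $\mathbf W^*$ is not itself an optimal decomposition. The original proof does not address this case. For completeness, we show that only the constant changes.

**Theorem 3.** *If $\lambda\ge\varepsilon+\alpha(K-1)$, then every solution of the restricted problem has $\delta\le\frac32\lambda^2R$. Consequently, the bounds above for solutions of (1) hold for it with 22 in place of 16.*

*Proof.* See Appendix B. $\square$

## 4. Conclusion

We have derived the denoising bound for the latent Schatten norm from one identity and one matrix inequality. The resulting theorem has a weaker hypothesis and a smaller constant than the original, and it tolerates optimization error. Identity (2) does not involve the penalty, so the same reduction is available for other denoising problems in which each component is bounded in the dual norms of the other penalties.

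---

# Supplementary material

## A. Proof of Theorem 2

For $t\ge0$, the spectral norm of an $m\times n$ matrix with independent standard normal entries exceeds $\sqrt m+\sqrt n+t$ with probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). Apply this to the $K$ unfoldings of $\mathcal E/\sigma$ with

$$
t=(c_0-1)\sqrt{N/n_K}+c_0\sqrt{\log K}.
$$

Except with probability at most $Ke^{-t^2/2}\le\exp\bigl(-(c_0-1)^2N/(2n_K)\bigr)$, we get

$$
\varepsilon\le\sigma\bigl(\sqrt{N/n_K}+\sqrt{n_1}+t\bigr)\le\lambda-\alpha(K-1).
$$

Theorem 1 and Corollary 1 then apply, and $\lambda^2=c_0^2\sigma^2FN/n_K$. $\square$

## B. Proof of Theorem 3

It suffices to construct an admissible tuple $\mathbf X$ that is the unique optimal decomposition of its sum and satisfies $J(\mathbf X)-J(\mathbf W^*)\le\frac32\lambda^2R$. Put $\tau=\alpha(K-1)$.

We use the following fact. Multiplying all mode-$k$ fibers by a matrix $M$ multiplies the mode-$k$ unfolding on the left by $M$. It multiplies every other unfolding on the right by a Kronecker product of $M^\top$ with identity matrices. Hence every Schatten norm of every unfolding grows by a factor of at most $\|M\|_{S_\infty}$.

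**Construction.** Let $P_k$ project all mode-$k$ fibers orthogonally onto the column space of $\mathcal W^{*(k)}_{(k)}$. These projections commute. Set

$$
P_k'=\prod_{l\ne k}(I-P_l),\qquad Q_k=P_kP_k' .
$$

On mode-$k$ unfoldings, $P_k$ acts from the left and $P_k'$ from the right. For $l\ne k$ we have $P_kQ_l=P_k'Q_l=0$, so the ranges of the $Q_k$ are mutually orthogonal.

For each $k$, take a compact singular value decomposition $(Q_k\mathcal W^{*(k)})_{(k)}=\sum_is_iu_iv_i^\top$ and define tensors $\mathcal X^{(k)}$ and $\mathcal S^{(k)}$ by

$$
\mathcal X^{(k)}_{(k)}=\sum_{s_i>\tau}s_iu_iv_i^\top,\qquad
\mathcal S^{(k)}_{(k)}=\sum_{s_i>\tau}u_iv_i^\top .
$$

Both lie in the range of $Q_k$. They arise from $Q_k\mathcal W^{*(k)}$ by multiplying the mode-$k$ fibers by $\sum_{s_i>\tau}u_iu_i^\top$ and $\sum_{s_i>\tau}s_i^{-1}u_iu_i^\top$, respectively. By the fact above, $\mathbf X$ is admissible and

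$$
\|\mathcal X^{(k)}_{(k)}\|_{S_1}\le\|\mathcal W^{*(k)}_{(k)}\|_{S_1},\qquad
\|\mathcal S^{(k)}_{(l)}\|_{S_\infty}<\frac1{K-1}\quad(l\ne k).
\tag{3}
$$

**Optimality.** Let $\mathcal S=\sum_k\mathcal S^{(k)}$ and write $\mathcal S_{(k)}=\mathcal S^{(k)}_{(k)}+H_k$. By (3), $\|H_k\|_{S_\infty}<1$. Each of $P_k$ and $P_k'$ fixes the first summand and annihilates the second, so the summands have orthogonal column spaces and orthogonal row spaces. It follows that $\|\mathcal S_{(k)}\|_{S_\infty}\le1$. Moreover, unit vectors $u,v$ with $u^\top\mathcal S_{(k)}v=1$ lie in the column and row spaces of $\mathcal S^{(k)}_{(k)}$, respectively.

Any tuple $\mathbf V$ with sum $\mathcal X$ therefore satisfies

$$
\sum_k\|\mathcal V^{(k)}_{(k)}\|_{S_1}\ge\sum_k\langle\mathcal S,\mathcal V^{(k)}\rangle=\langle\mathcal S,\mathcal X\rangle=\sum_k\|\mathcal X^{(k)}_{(k)}\|_{S_1}.
$$

Equality forces $u^\top\mathcal S_{(k)}v=1$ for every singular pair of $\mathcal V^{(k)}_{(k)}$ with a positive singular value. In that case each $\mathcal V^{(k)}$ lies in the range of $Q_k$, so $\mathcal V^{(k)}=Q_k\mathcal X=\mathcal X^{(k)}$. Thus $\mathbf X$ is the unique optimal decomposition of $\mathcal X$.

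**Objective value.** Write $\mathcal W^{*(k)}-\mathcal X^{(k)}=\mathcal B^{(k)}+\mathcal C^{(k)}$, where $\mathcal C^{(k)}=Q_k\mathcal W^{*(k)}-\mathcal X^{(k)}$ and

$$
\mathcal B^{(k)}=(I-P_k')\mathcal W^{*(k)}=\sum_{l\ne k}P_l\prod_{m<l,\ m\ne k}(I-P_m)\,\mathcal W^{*(k)} .
$$

The terms of this sum are mutually orthogonal. In mode $l$, the $l$th term has rank at most $\bar r_l$ and spectral norm at most $\alpha$. In mode $k$, the tensor $\mathcal C^{(k)}$ has rank at most $\bar r_k$ and spectral norm at most $\tau$. Hence

$$
\langle\mathcal E,\mathcal W^*-\mathcal X\rangle\le\varepsilon\bigl(\alpha(K-1)R+\tau R\bigr)=2\varepsilon\tau R .
$$

Also, $\mathcal C^{(k)}$ lies in the range of $Q_k$, while $Q_j\mathcal B^{(k)}=0$ for all $j$ and $k$. Therefore

$$
\|\mathcal W^*-\mathcal X\|_F^2=\Bigl\|\sum_k\mathcal B^{(k)}\Bigr\|_F^2+\sum_k\|\mathcal C^{(k)}\|_F^2\le K(K-1)\alpha^2R+\tau^2R\le3\tau^2R .
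$$

By (3), the penalty of $\mathbf X$ does not exceed that of $\mathbf W^*$. Since $\lambda\ge\varepsilon+\tau$, we conclude that

$$
J(\mathbf X)-J(\mathbf W^*)\le\bigl(\tfrac32\tau^2+2\varepsilon\tau\bigr)R\le\tfrac32\lambda^2R.\qquad\square
$$
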